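# A Sharp Curvature Threshold for Minorization in Many-User Uplink Scheduling under I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted minimum mean-square error (WMMSE) algorithm has recently been tightened twice: by XMMSE, the best quadratic minorizer of the rate that is affine in the interference, and by the interference-conjugate transform (ICT), the best such minorizer of any shape. We determine when this tightening changes the sum rate found by joint uplink scheduling and power control. We consider $J$ single-antenna cells with equal priorities, i.i.d. channel gains, and $P^\kappa$ users per cell, where $\kappa>J-1$ and the SNR $P$ tends to infinity. For ICT and a monotone family of quadratic minorizers, we prove a sharp threshold in terms of the curvature order $\rho$ of the minorizer and a tail index $\nu$ of the fading law. With high probability, if $\rho<2\nu$, the algorithm started from the strongest users comes within $o(1)$ nats of the global optimum in $\Theta(\log P/\log\log P)$ iterations. If $\rho\ge2\nu$, it has fixed points that lose $\Omega(\log P)$ nats, and with two cells every iterate suffers such a loss. In particular, with two cells and Rayleigh fading, XMMSE is asymptotically optimal, whereas WMMSE attains at most half of the optimal degrees of freedom. Adding log-normal shadowing reduces XMMSE to at most half as well, and any adaptive choice of quadratic coefficients then needs polynomially many iterations in $P$ to do better. ICT remains optimal in that case, but falls short under suitable power-law shadowing.**

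***Index Terms*—Sum-rate maximization, quadratic minorization, uplink scheduling, degrees of freedom, lower bounds.**

## I. Introduction

Sum-rate maximization in interference networks is NP-hard in general [1]. Practical algorithms therefore improve an allocation step by step, and their value depends on where they stop.

The WMMSE algorithm [2], [3] is a minorization–maximization (MM) method with a quadratic surrogate [4]. A version that also selects one uplink user per cell was developed in [5], and the name WMMSE refers to that version here. Yang and Zhao introduced XMMSE in [6]. In [7], they applied it to joint scheduling and proved that it has the smallest valid quadratic coefficient. The same scalar surrogate was obtained by another route in [8]. Khan [9] dropped the quadratic restriction and derived ICT, the largest minorizer that is affine in the interference. He also compared the curvatures and local convergence rates of the three methods. ICT was extended to multiple streams in [10], and rates of convergence to stationarity for WMMSE and XMMSE beamforming were proved in [11].

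These results order the surrogates, but they do not bound the distance from the global optimum. Simulations in [8], [9] show that tighter surrogates find better schedules, and [10] remarks that they can escape more local optima. This raises a question: *How tight must a minorizer be to find a good schedule, and is the optimal quadratic one tight enough?*

We answer it in the many-user regime of opportunistic scheduling [12], [13]. Under Rayleigh fading, a threshold scheduler is known to attain the scaling $J\log(P\log K)$ with $K=P^\kappa$ users per cell when $\kappa>J-1$ [13]. The effect of heavy fading tails on multiuser diversity is studied in [14]. Good allocations are easy to find in this regime, so a failure is attributable to the algorithm.

Our starting point is that a cell lowers its interference by passing through a sequence of slightly weaker users. The fading tail sets the gaps between these users, and the curvature of the minorizer sets the widest gap that one iteration can cross. For the equal-priority i.i.d. model of Section II, the contributions are as follows:

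- **Global optimality.** Below the threshold $\rho=2\nu$, the algorithm reaches the optimal sum rate up to $o(1)$ for every fixed number of cells. Under Rayleigh fading, ICT improves on XMMSE neither in the asymptotic rate nor in the order of the iteration count.
- **Loss of degrees of freedom.** At and above the threshold, bad fixed points exist for every number of cells. With two cells, the algorithm initialized as in [7] loses degrees of freedom however long it runs.
- **Limits of quadratic minorization.** With two cells and log-normally shadowed Rayleigh fading, reaching $1+\tau$ degrees of freedom from that initialization takes $P^{\tau-o(1)}$ iterations for every sequence of valid quadratic coefficients.

We are not aware of an earlier global optimality guarantee, or an earlier separation in degrees of freedom, for these scheduling algorithms.

## II. Problem Formulation

We use the model of [5], [7] with unit priorities and unit noise power. Each of $J\ge2$ cells has $K$ users. User $s$ of cell $i$ has power gain $g_s$ to its own base station (BS) and $\ell_{j,s}$ to BS $j\ne i$. An allocation selects a user $s_i$ and a power $p_i\in[0,P]$ in every cell. Define

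$$S_i=p_ig_{s_i},\qquad F_i=1+\sum_{j\ne i}p_j\ell_{i,s_j},\qquad \gamma_i=\frac{S_i}{F_i},\qquad r_i=\log(1+\gamma_i).$$

The problem is

$$R^\star=\max_{\mathbf s,\mathbf p}R,\qquad R=\sum_{i=1}^J r_i. \tag{1}$$

### A. Joint Scheduling and Power Updates

Let $\alpha_i=\gamma_i/(1+\gamma_i)$, and let $c_i=\alpha_i/F_i$ be the interference price. At the current allocation, each method uses a bound

$$\log(1+z^2S_i/F)\ge r_i+\phi_i(z)-c_i(F-F_i),\qquad z\ge0,\ F>0, \tag{2}$$

with $\phi_i(1)=0$. All cells then simultaneously solve

$$\max_{s,\;0\le p\le P}\ \phi_i\big(\sqrt{pg_s/S_i}\big)-p\sum_{j\ne i}c_j\ell_{j,s}, \tag{3}$$

with ties broken arbitrarily. By (2), $R$ never decreases. We call the subtracted term in (3) the *cost*, and write $\theta_i\le J-1$ for the cost of the current choice. A *fixed point* is an allocation that solves (3) in every cell. As in [7], every run starts with the strongest user of each cell at full power. A superscript $+$ on a state variable denotes the next iterate.

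**Quadratic minorizers.** These have the form

$$\phi_i(z)=2\alpha_i(z-1)-A_i(z-1)^2. \tag{4}$$

By [7, Sec. III], (2) holds exactly when $A_i\ge A_{\rm X}(\gamma_i):=r_i-\alpha_i$. XMMSE uses $A_{\rm X}$, and WMMSE uses $A_{\rm W}(\gamma_i)=\gamma_i-\alpha_i$. Note that $A_{\rm X}(\gamma_i)\ge\alpha_i$ when $\gamma_i\ge4$.

**ICT.** By [9, Thm. 2 and Prop. 1], the pointwise largest function satisfying (2) is

$$\phi_i(z)=\int_{S_i}^{z^2S_i}\frac{2\,\mathrm dS}{S+\sqrt{S^2+4S/c_i}},\qquad \phi_i'(z)=\frac{4}{z+\sqrt{z^2+4/(c_iS_i)}}. \tag{5}$$

In both cases, $\phi_i$ is concave and $\phi_i'(1)=2\alpha_i$. Since costs are quadratic in $z$, all powers remain positive.

A *rule* is either ICT, which has *order* $\rho=0$, or (4) with $A_i=A(\gamma_i)$, where $A-A_{\rm X}$ is continuous, nonnegative, and nondecreasing. A quadratic rule has order $\rho$ if $A(\gamma)=\Theta(\log^\rho\gamma)$ as $\gamma\to\infty$. It has order $\infty$ if $A$ outgrows every power of $\log\gamma$. Thus XMMSE has order $1$, the least possible for a quadratic rule, and WMMSE has order $\infty$.

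### B. Channel Model and Optimal Sum Rate

Fix $J$ and $\kappa>J-1$. Let $K=\lceil P^\kappa\rceil$, $L=\log P$, and $P\to\infty$. All gains are independent copies of a variable $G$ with finite mean and a bounded, continuous, positive density on $[0,\infty)$. Define $q$ by $\Pr\{G>e^{q(t)}\}=e^{-t}$. Throughout, we assume that, as $t\to\infty$,

$$q'(t)=\Theta(t^{-\nu})\ \text{ for some }\nu\in[0,1],\qquad q'(t)\to\beta<1/\kappa. \tag{6}$$

We call $\nu$ the *tail index*. If $\nu>0$, the second condition holds automatically with $\beta=0$. Examples are given in Section IV-D. "With high probability" (w.h.p.) refers to the channel draw. All error terms are uniform over iterations and over the choices made by the algorithm.

The variables $T_s=q^{-1}(\log g_s)$ are standard exponential. Put $t^\star=\log K-(J-1)L=\Theta(L)$. For a vector $\mathbf Y=(Y_j)_{j\ne i}$ with entries at least one, define

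$$\Lambda(\mathbf Y)=t^\star+\sum_{j\ne i}\min\{L,\log Y_j\},\qquad \Sigma(\mathbf Y)=Pe^{q(\Lambda(\mathbf Y))},\qquad S^\star=\Sigma(\mathbf 1).$$

Note that $S^\star/P\to\infty$. Also, $\bar q:=\sup_{t\ge t^\star}q'(t)\to\beta<1/(J-1)$.

**Lemma 1** (Available users)**.** *Let $\delta=C_0L^{-\nu}\log L$ with a sufficiently large constant $C_0$. W.h.p., the following hold for every cell and every $\mathbf Y$.*

*(a) If $p\le P$ and $p\ell_{j,s}\le Y_j$ for all $j$, then $pg_s\le e^{\delta/2}\Sigma(\mathbf Y)$.*

*(b) Some user has $P\ell_{j,s}\le L^{-3}Y_j$ for all $j$ and $Pg_s\ge e^{-\delta/2}\Sigma(\mathbf Y)$.*

*Proof.* Consider the $O(L^{J-1})$ integer vectors with $0\le k_j\le L+1$. For each of them, the expected number of users with $P\min\{\ell_{j,s},1\}\le e^{k_j}$ for all $j$ and $T_s\ge t^\star+\sum_jk_j+J\log L$ is $O(L^{-J})$. W.h.p., no vector has such a user. In (a), write $p=Pe^{-u}$. It follows that

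$$T_s\le\Lambda(\mathbf Y)+(J-1)u+O(\log L).$$

Since $(J-1)\bar q\le1$, we get $q(T_s)\le q(\Lambda(\mathbf Y))+u+\delta/2$, which is (a).

For each vector, the number of users with $P\ell_{j,s}\le L^{-3}e^{k_j}$ for all $j$ and $T_s\ge t^\star+\sum_jk_j-(3J-2)\log L$ is binomial with mean $\Omega(L)$. W.h.p., all these numbers are positive. Taking $k_j=\lfloor\min\{L,\log Y_j\}\rfloor$ proves (b). □

For any allocation, put $f_j=\min\{L,\log F_j\}$. Part (a) gives

$$\gamma_i\le S^\star\exp\Big(\delta+\bar q\sum_{j\ne i}f_j-f_i\Big).$$

The right side is at least $S^\star/P\to\infty$, so summing the rates yields

$$R\le J\log S^\star+J\delta-\big(1-(J-1)\bar q\big)\sum_jf_j+o(1). \tag{7}$$

Together with part (b) at $\mathbf Y=\mathbf 1$, this gives

$$|R^\star-J\log S^\star|\le J\delta+o(1). \tag{8}$$

In particular, $R^\star=(J+o(1))L$ when $\nu>0$.

## III. Global Optimality Below the Threshold

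**Theorem 2** (Asymptotic global optimality)**.** *Let $J\ge2$, and consider a rule of order $\rho<2\nu$. W.h.p.:*

*(a) Every fixed point with all $\gamma_i\ge4$ satisfies $R\ge R^\star-o(1)$.*

*(b) The run satisfies $R\ge R^\star-o(1)$ after $O(L/\log L)$ iterations. It needs $\Omega(L/\log L)$ iterations to reach $R^\star-1$.*

*Proof.* Here $\nu>0$ and $\rho<2$. Hence $\delta\to0$, and $\delta+L^\rho\delta^2=o(L^{-\omega})$ for some constant $\omega>0$. We first analyze one iteration from an allocation with all $\gamma_i\ge4$.

Take any choice $(s,p)$ with cost $\pi$, and apply Lemma 1 with $Y_j=1+p\ell_{j,s}$. Since $c_j\le1$,

$$\text{every received power }S\le e^{-\delta}\max\{pg_s,S^\star\}\text{ is available at cost at most }L^{-3}(J+\pi). \tag{9}$$

Let $\psi(v)=\phi_i(e^{v/2})$ and $z=e^{v/2}$. Concavity gives $\psi'(v)\ge\alpha_iz$ for $v\le0$. For a quadratic rule, $\psi'=z(\alpha_i+A_i(1-z))$ with $\alpha_i\le A_i=O(L^\rho)$. For ICT, $\psi'$ is increasing and at most one. In both cases,

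$$\psi'\ge\tfrac13\ \text{ on }[-1,L^{-2}],\qquad \psi'\le1+O(L^\rho\delta)\ \text{ on }[-3\delta,\infty).$$

We compare the maximizer of (3) with three alternatives supplied by (9).

First, $e^{-\delta}S_i$ is available at cost $O(L^{-3})$. Its value of $\psi$ exceeds that of every received power below $e^{-2\delta}S_i$ by at least $\delta/3$. Therefore

$$S_i^+\ge e^{-2\delta}S_i. \tag{10}$$

Second, let $\pi_i$ be the cost of the maximizer. Comparison with $e^{-\delta}S_i^+$ gives

$$\pi_i\le L^{-3}(J+\pi_i)+\delta+O(L^\rho\delta^2),$$

so $\pi_i\le L^{-\omega}$. Since $\sum_i\pi_i=\sum_jc_j(F_j^+-1)$ and $c_j\ge1/(2F_j)$,

$$F_j^+\le1+2JL^{-\omega}F_j. \tag{11}$$

Third, suppose that $S_i^+\le S_i$ and $S_i^+<e^{-2\delta}S^\star$. Then $e^{L^{-2}}S_i^+$ is available at cost $O(L^{-3})$ and raises $\psi$ by at least $L^{-2}/3$, a contradiction. Thus

$$S_i^+>S_i\quad\text{or}\quad S_i^+\ge e^{-2\delta}S^\star. \tag{12}$$

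At a fixed point, (11) and (12) give $F_j=1+o(1)$ and $S_i\ge e^{-2\delta}S^\star$. With (8), this proves (a).

For (b), the cross gains of the initial users are bounded in probability. Hence, w.h.p., the initial allocation satisfies $F_j\le S^\star/8$ and $S_i\ge e^{-2\delta}S^\star$. These conditions imply $\gamma_i\ge4$, and (11) and (12) preserve them. Iterating (11) gives $F_j=1+o(1)$ after $O(L/\log L)$ steps, and (8) applies again.

Conversely, Lemma 1(b) with $Y_j=P$ shows that initially $\log(S_i/S^\star)=\Omega(L^{1-\nu})$. If $R\ge R^\star-1$, then (7) and (8) give $\sum_jf_j=O(1)$, and Lemma 1(a) gives $\log(S_i/S^\star)\le O(\delta)$. By (10), this descent takes $\Omega(L^{1-\nu}/\delta)=\Omega(L/\log L)$ iterations. □

## IV. Lower Bounds at and Above the Threshold

In this section, the algorithm uses either a rule of order $\rho\ge2\nu$ or, when $\nu\le1/2$, arbitrary coefficients $A_i\ge A_{\rm X}(\gamma_i)$. In both settings, for every $\epsilon>0$ there is a constant $B_0$ such that, for large $P$,

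$$\phi_i(z)<-1\quad\text{whenever }\gamma_i\ge P^{\epsilon/2}\text{ and }\log z^2\le-B_0L^{-\nu}. \tag{13}$$

For $\nu=0$, this follows from $\phi_i(z)\le2\alpha_i(z-1)$. For $\nu>0$, it follows from $\phi_i(z)\le-A_i(1-z)^2$ and $A_i=\Omega(L^{2\nu})$.

### A. Dynamics of Two Cells

Let $J=2$, let $j$ be the cell other than $i$, and write $\ell_s$ for the cross gain. The least interference with which cell $i$ can deliver received power $S$ is

$$I_i(S)=S\mu_i(S),\qquad \mu_i(S)=\min\{\ell_s/g_s:Pg_s\ge S\}.$$

The function $\mu_i$ is a nondecreasing, left-continuous step function. We call its discontinuities and the right endpoint of its domain *corners*. Prices are positive, so every iterate has $F_j=1+I_i$, where $I_i=I_i(S_i)$. Consequently,

$$\theta_i=\frac{\alpha_jI_i}{1+I_i}<\min\{\alpha_j,I_i\}. \tag{14}$$

A step with $S_i^+<S_i$ is a *jump* if $S_i^+$ is a corner, and a *slide* otherwise. Every jump strictly lowers $\mu_i$.

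**Lemma 3** (Possible steps)**.**

*(a) If $S_i^+>S_i$, then $\mu_i(S_i^+)/\mu_i(S_i)<\alpha_i/\theta_i$.*

*(b) A slide requires $\theta_i>\alpha_i$ and lowers $\log S_i$ by at most $2/\gamma_i$.*

*(c) If $\theta_i>\alpha_i$, then $S_i^+<S_i$, $\gamma_j>\gamma_i$, and cell $j$ does not slide.*

*Proof.* The update maximizes $\phi_i(z)-\theta_iz^2\mu_i(z^2S_i)/\mu_i(S_i)$. At a maximizer $z>1$, the left derivative is nonnegative and $\phi_i'(z)\le2\alpha_i$. This gives (a).

At a slide the derivative vanishes, so $2\alpha_i\le\phi_i'(z)\le2\theta_iz$ with $z<1$. Hence $\theta_i>\alpha_i$ and $z\ge\alpha_i$, which gives (b).

If $\theta_i>\alpha_i$, then (a) excludes $z>1$, and the left derivative at $z=1$ is negative. Moreover, $\theta_j<\alpha_i<\theta_i<\alpha_j$ by (14). This gives (c). □

Define the *depth* $d$ of a received power $S$ by $K\Pr\{PG\ge S\}=P^d$. Thus about $P^d$ users can deliver $S$, and lowering $S$ increases the depth. Write $d_i$ for the depth of $S_i$, and fix $\bar d\in(1,\kappa)$. By (6), uniformly for $-1\le d\le\bar d$,

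$$\log S=\big(1+\beta(\kappa-d)+o(1)\big)L,\qquad -\frac{\partial\log S}{\partial d}=\Theta(L^{1-\nu}). \tag{15}$$

**Lemma 4** (Distribution of corners)**.** *Fix $\epsilon,W>0$. W.h.p., in both cells:*

*(a) The initial depth is $o(1)$, and $I_i(S)=P^{1-d+o(1)}$ uniformly for feasible $S$ with $d\le\bar d$.*

*(b) There are at most $L^2$ corners, and every discontinuity multiplies $\mu_i$ by at least $1+L^{-2}$.*

*(c) Every depth interval of length $\epsilon/2$ in $[0,\bar d]$ contains a closed corner-free interval of length $W/L$.*

*Proof.* Fix $0<\eta<d\le\bar d$, and put $t=\log K-dL$. The number of users with $T_s\ge t$ and $\ell_s\le P^{\eta-d}$ is binomial with mean $\Omega(P^\eta)$. The number with $T_s\ge t$ and $\ell_s\le P^{-\eta-d}e^{q(T_s)-q(t)}$ has mean $O(P^{-\eta})$, because $\beta<1$. Hence $P^{1-d-\eta}\le I_i(S)\le P^{1-d+\eta}$ w.h.p. Also w.h.p., the strongest user has depth $o(1)$ and cross gain at most $L$. Monotonicity of $I_i$ now gives (a).

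Rank the users by decreasing direct gain. Their cross gains $\ell_{(1)},\ell_{(2)},\dots$ remain i.i.d. and independent of the direct gains. User $k\ge2$ creates a corner exactly when

$$\ell_{(k)}<g_{(k)}\min_{h<k}\frac{\ell_{(h)}}{g_{(h)}}.$$

The right side is at most $\min_{h<k}\ell_{(h)}$, so $\ell_{(k)}$ must be a record minimum. By Rényi's theorem [15], the record events of a continuous i.i.d. sequence are independent and have probabilities $1/k$. The expected number of corners is therefore $O(L)$.

A discontinuity factor below $1+L^{-2}$ confines $\ell_{(k)}$ to an interval of length at most $L^{-2}\min_{h<k}\ell_{(h)}$. The density is bounded and $\mathbb E\min_{h<k}\ell_{(h)}=O(1/k)$, so this has probability $O(L^{-2}/k)$. Markov's inequality and a union bound give (b).

For an integer $M\ge2$, the rank blocks $(M^h,M^{h+1}]$ are independently record-free, each with probability $1/M$. By Chernoff's bound, user $k$ has depth $(\log k+o(1))/L$, uniformly for $k\ge P^\eta$. Every fixed depth interval thus contains $\Omega(L)$ blocks, and w.h.p. one of them is record-free. Choose $\log M>W+1$ and apply this to a finite grid of intervals of length $\epsilon/4$. This proves (c). □

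**Lemma 5** (Crossing a gap)**.** *Fix $\epsilon>0$. W.h.p., throughout the run, $\gamma_i\ge4$, $d_i\le1+o(1)$, and each step raises $d_i$ by at most $o(1)$. Moreover,*

$$\frac{\log\gamma_i}{L}=\beta(\kappa-d_i)+d_j+o(1),\qquad \frac RL=2\beta\kappa+(1-\beta)(d_1+d_2)+o(1). \tag{16}$$

*If $d_i$ increases across an interval of length $\epsilon/2$ in $[0,\bar d]$, and each step starts with $\gamma_i\ge\Gamma\ge P^{\epsilon/2}$, then cell $i$ slides $\Omega(\Gamma/L)$ times inside that interval.*

*Proof.* Fix $\eta>0$ with $1+4\eta<\bar d$. Interference never exceeds its initial value, which is $P$ times a variable bounded in probability. Hence $\gamma_i\to\infty$ uniformly while $d_i\le1+3\eta$.

Comparison with the current choice shows that every step satisfies

$$\phi_i(z)\ge-\theta_i>-1. \tag{17}$$

A step therefore lowers $\log S_i$ by $O(1)$. When $\nu=1$, the surrogate is quadratic with $A_i\to\infty$, and the decrease is $o(1)$. In all cases, (15) shows that the depth rises by at most $o(1)$.

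At depths in $[1+\eta,1+3\eta]$, we have $\theta_i\le P^{-\eta/2}$ by (14) and Lemma 4(a). There the cell cannot slide, and (17) limits its increase in depth to $o(1/L)$. It can therefore never enter or pass a corner-free interval of length $1/L$ in $[1+2\eta,1+3\eta]$. Such an interval exists by Lemma 4(c). Since $\eta$ is arbitrary, $d_i\le1+o(1)$. Now (16) follows from (15) and Lemma 4(a).

By (13), (15), and (17), a step with $\gamma_i\ge P^{\epsilon/2}$ raises the depth by at most $B/L$ for some constant $B$. Use Lemma 4(c) with $W=2B+1$. The last entry into the corner-free interval and the subsequent exit cover at most $B/L$ each. The remaining length $1/L$ must be covered by slides, each of length $O(1/\Gamma)$ by Lemma 3(b) and (15). □

Only the cell with the lower SINR can slide. The next lemma shows that, under a rule, a cell that fails to descend while the other slides also fails to descend at the next step.

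**Lemma 6** (Persistence)**.** *For any rule, suppose that $\gamma_1\ge4$, $\theta_2>\alpha_2$, $S_1^+\ge S_1$, and $(I_2^+)^2\ge1+S_1^+$. Then $\theta_2^+>\alpha_2^+$, and the following step does not lower $S_1^+$.*

*Proof.* Lemma 3(c) gives $S_2^+<S_2$. Hence $F_1^+<F_1$, $c_1^+\ge c_1$, and $c_2^+<c_2$. Taking reciprocals shows that $\theta_2>\alpha_2$ is equivalent to

$$\frac{I_2+2}{S_1}+\frac{1+1/S_1}{I_2}<\frac{1+I_1}{S_2}.$$

The left side decreases in $S_1$, and it increases in $I_2$ when $I_2^2\ge1+S_1$. The step thus lowers the left side and raises the right side. This proves the first claim.

Drop the index $1$ from $\phi,\alpha,A,r$, and let $z=\sqrt{S_1^+/S_1}\ge1$. We claim that

$$D(u):=\phi(u)-\phi(z)-\phi^+(u/z)\ge0,\qquad 0\le u\le z. \tag{18}$$

For ICT, this holds because the integrand in (5) increases with the price. For a quadratic rule, $D$ is quadratic and $D(z)=0$. Since $A\ge\alpha$ and $\alpha^+\ge\alpha$,

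$$D'(z)\le2\alpha(2-z-1/z)\le0.$$

Next, $\phi(z)\le r^+-r$ by (2). The quantity $2\alpha+A-r=\alpha+(A-A_{\rm X})$ is nondecreasing in the SINR, so

$$D(0)=(2\alpha^++A^+)-(2\alpha+A)-\phi(z)\ge0.$$

The affine function $D(u)/(z-u)$ is nonnegative at both endpoints, which proves (18).

For $u<z$, (18) and the optimality of $S_1^+$ give

$$-\phi^+(u/z)\ge\phi(z)-\phi(u)\ge c_2\big(I_1^+-I_1(u^2S_1)\big)>c_2^+\big(I_1^+-I_1(u^2S_1)\big).$$

At the following step, every decrease is therefore strictly worse than keeping $S_1^+$. □

### B. Loss of Degrees of Freedom

**Theorem 7** (Lower bound on the loss)**.** *Consider a rule of order $\rho\ge2\nu$, and fix $\zeta>0$. W.h.p., the inequality*

$$R\le R^\star-\big[(J-1)\big(1-(J-1)\beta\big)-\zeta\big]\log P \tag{19}$$

*holds (a) at every iterate of the run if $J=2$, and (b) at some fixed point with all $\gamma_i\ge4$ for every fixed $J\ge2$.*

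For $\nu>0$, (19) leaves at most $1+\zeta$ of the $J$ degrees of freedom.

*Proof of (a).* Fix $\epsilon>0$ with $15\epsilon<1-\beta\kappa$. We show that $\min\{d_1,d_2\}\le4\epsilon$ at all times. Then some $F_j$ is at least $P^{1-5\epsilon}$, and (7) and (8) give (19) for small $\epsilon$.

*Step 1: A cell that falls behind stays behind.* Suppose that at some time $d_1=d$ and $d_2\ge d+3\epsilon$. Since $R$ is nondecreasing, (16) gives $d_1+d_2\ge2d+3\epsilon-o(1)$ at all later times. As long as $d_1\le d+\epsilon$, we thus have $d_2\ge d_1+\epsilon-o(1)$. By (16), $\gamma_1>\gamma_2$ and $\gamma_1\ge P^{\epsilon/2}$. Cell 1 cannot slide, by Lemma 3, so it cannot cross $[d+\epsilon/2,d+\epsilon]$, by Lemma 5. Hence $d_1\le d+\epsilon$ forever. The same holds with the cells exchanged.

*Step 2: The cells cannot advance together.* Suppose that $\min\{d_1,d_2\}$ ever exceeds $4\epsilon$. Let $n_1$ be the first time it exceeds $3\epsilon$, and let $n_0$ be the last earlier time at which it is at most $\epsilon$. By Step 1, $|d_1-d_2|<3\epsilon$ before $n_1$. During $[n_0,n_1]$, both depths therefore lie in $[\epsilon-o(1),6\epsilon+o(1)]$. By (14)–(16) and Lemma 4(a), throughout this period

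$$\gamma_i\ge P^{\epsilon/2},\qquad I_i^2\ge P^{2-14\epsilon}\ge1+S_j,\qquad \theta_i>\frac1{1+L^{-2}}. \tag{20}$$

By Lemmas 3(a) and 4(b), $\mu_i$ never increases in this period. Each cell consequently jumps at most $L^2$ times.

One cell, say cell 2, crosses the depth interval $[\epsilon,2\epsilon]$. By Lemma 5, it slides more than $L^2$ times there. At one of these slides, cell 1 does not jump. At that time, Lemma 3 gives

$$\theta_2>\alpha_2,\qquad S_1^+\ge S_1,\qquad \gamma_1>\gamma_2.$$

The last inequality and (16) imply $d_1\le d_2+o(1)\le2\epsilon+o(1)$. By (20), Lemma 6 applies repeatedly until time $n_1$, so $d_1$ does not increase. This contradicts $d_1>3\epsilon$ at time $n_1$.

*Proof of (b).* For $J=2$, take a limit point of the run. By Lemma 5, its SINRs are at least $4$. The optimal gain in (3) is continuous in the allocation, and it tends to zero because $R$ converges. The limit point is thus a fixed point, and it satisfies (19).

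Now let $J\ge3$. Fix a small $\epsilon>0$ and a level $a\in[\epsilon,2\epsilon]$. Set $Y_1=1$ and $Y_j=P^{1-a}$ for $j\ge2$. Describe each user of cell $i$ by the coordinates

$$\xi=T_s-\Lambda\big((Y_j)_{j\ne i}\big),\qquad u_j=P\ell_{j,s}/Y_j.$$

In these coordinates, the expected density of users is $O(e^{-\xi})$ and converges pointwise to a positive multiple of $e^{-\xi}$.

Choose $\beta<\beta'<1/(J-1)$, a large constant $B$, and a small constant $\eta>0$. Put $\bar u_1=1-1/J$ and $\bar u_i=1$ for $i\ge2$. Define

$$\mathcal B=\big\{\xi\ge-B,\ \max_ju_j\le2Je^{\beta'\max\{\xi,0\}}\big\},\qquad \mathcal T_i=\big\{0\le\xi\le1,\ \max_j|u_j-\bar u_i|\le\eta\big\}.$$

Let $\mathcal E_a$ be the event that every cell $i$ has exactly one user in $\mathcal B$, and that this user lies in $\mathcal T_i$. The set $\mathcal B$ has finite limiting mass. By the Poisson limit theorem, $\Pr(\mathcal E_a)$ tends to a constant $p_0>0$ that does not depend on $a$.

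For two distinct levels, the coordinates $\xi$ differ by $\Omega(L)$ in every cell, since $J\ge3$. The two sets $\mathcal B$ therefore share $o(1)$ users in expectation. The events for any $m$ fixed levels are thus asymptotically independent, and all of them fail with probability $(1-p_0)^m+o(1)$. Since $m$ is arbitrary, some $\mathcal E_a$ occurs w.h.p.

On this event, schedule the distinguished users at full power. Then $\gamma_i\ge P^{\epsilon/2}$ and $c_jY_j\ge1/(2J)$. Their costs satisfy

$$\theta_1\le\frac{(J-1)\bar u_1}{J-2+\bar u_1}+O(\eta),\qquad \theta_i\le\frac{J-2}{J-2+\bar u_1}+\frac1J+O(\eta)\quad(i\ge2).$$

Both main terms are below one, because $(J-2)/(J-1)<\bar u_1<1$. Thus $\theta_i<\alpha_i$ for small $\eta$ and large $P$. Every alternative in (3) then has value below the current value $-\theta_i$:

- The same user at lower power has value at most $2\alpha_i(z-1)-\theta_iz^2<-\theta_i$.
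- A user with $\xi<-B$ has value below $-1$ by (6) and (13), provided $B$ is large.
- Any other user has $u_j>2Je^{\beta'\max\{\xi,0\}}\ge2Jg_s/g_{s_i}$ for some $j$. Its cost for delivering $z^2S_i$ is at least $z^2$, so its value is at most $2\alpha_i(z-1)-z^2\le-\alpha_i$.

The allocation is therefore a fixed point. It has $F_j\ge P^{1-2\epsilon}$ for $j\ge2$, so (7) and (8) give (19). □

### C. Arbitrary Quadratic Coefficients

Coefficients chosen adaptively need not satisfy Lemma 6. They still cannot make the algorithm fast.

**Theorem 8** (Lower bound for all quadratic coefficients)**.** *Let $J=2$ and $0<\nu\le1/2$, and fix $0<\zeta<\tau<1$. W.h.p., every run of (3)–(4) with $A_i\ge A_{\rm X}(\gamma_i)$ needs at least $P^{\tau-\zeta}$ iterations to reach $R\ge(1+\tau)\log P$. The coefficients may depend on the cell, the iteration, and the entire channel realization.*

*Proof.* Let $\epsilon=\zeta/6$, and consider the first time at which $R\ge(1+\tau-4\epsilon)L$. By Lemma 5 with $\beta=0$, we then have $d_1+d_2=1+\tau-4\epsilon+o(1)$. Since $R$ is nondecreasing and each depth is at most $1+o(1)$, both depths remain at least $\tau-4\epsilon-o(1)$. Both SINRs therefore remain at least $P^{\tau-5\epsilon}$.

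To reach $(1+\tau)L$, one depth must increase by at least $\epsilon$. By Lemma 5, this takes $\Omega(P^{\tau-5\epsilon}/L)$ slides, which exceeds $P^{\tau-\zeta}$ for large $P$. □

### D. Comparison of WMMSE, XMMSE, and ICT

Let $E$ be standard exponential. The following three laws satisfy the assumptions of Section II-B.

*Rayleigh fading.* For $G=E$, we have $q(t)=\log t$, so $\nu=1$.

*Log-normal shadowing.* Let $G=Ee^{\sigma Z}$, where $Z$ is an independent standard normal variable and $\sigma>0$ is fixed. The density of $\log G$ is a convolution of log-concave densities, so $H(x)=-\log\Pr\{\log G>x\}$ is convex. The bounds

$$e^{-1}\Pr\{\sigma Z>x\}\le e^{-H(x)}\le e^{-x^3}+\Pr\{\sigma Z>x-3\log x\}$$

give $H(x)\sim x^2/(2\sigma^2)$. Convexity then gives $H'(x)\sim x/\sigma^2$. Since $q=H^{-1}$, we obtain $\nu=1/2$.

*Inverse-gamma shadowing.* Dividing $E$ by an independent unit-scale gamma variable of shape $\lambda>\kappa$ gives $\Pr\{G>u\}=(1+u)^{-\lambda}$. Then $\nu=0$ and $\beta=1/\lambda$.

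**Corollary 9.** *For $J=2$, w.h.p. the loss $R^\star-R$ in the limit of infinitely many iterations is as follows.*

| Fading law | WMMSE | XMMSE | ICT |
|---|---|---|---|
| Rayleigh | $\ge(1-o(1))L$ | $o(1)$ | $o(1)$ |
| Rayleigh, log-normal shadowing | $\ge(1-o(1))L$ | $\ge(1-o(1))L$ | $o(1)$ |
| Rayleigh, inverse-gamma shadowing with $\lambda>\kappa$ | $\ge(1-\frac1\lambda-o(1))L$ | $\ge(1-\frac1\lambda-o(1))L$ | $\ge(1-\frac1\lambda-o(1))L$ |

This follows from Theorems 2 and 7. In the first two rows, $R^\star=(2+o(1))L$, so a failing method asymptotically loses at least half of the optimal sum rate.

Lowering $\phi_i$ while keeping $\phi_i(1)=0$ preserves fixed points. For every $J$, the bad fixed point of XMMSE under log-normal shadowing is therefore shared by all minorizers of the form (4). Under the inverse-gamma shadowing above, the bad fixed point of ICT is shared by all minorizers of the form (2).

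## V. Conclusion

For equal-priority uplinks with many users and i.i.d. fading, we have shown that the condition $\rho<2\nu$ separates asymptotic global optimality from the existence of fixed points that lose degrees of freedom. The optimal quadratic coefficient of Yang and Zhao satisfies this condition under Rayleigh fading, whereas the WMMSE coefficient does not. Under log-normal shadowing, no valid quadratic coefficient satisfies it, but ICT does.

The results are asymptotic, and the lower bounds on runs are proved for two cells. For three or more cells, we have proved that bad fixed points exist, and it remains open whether the run from the strongest users reaches one.
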